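\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\floatstyle{ruled}
\newfloat{protocol}{htbp}{lop}
\floatname{protocol}{Protocol}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Minimax algorithm competing with Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression under the square loss in the semi-online setting: the signals are shown to the learner beforehand and bounded outcomes arrive one at a time. For every Banach space, every sequence of signals in it, and every ball of linear functionals we determine the minimax regret up to an absolute constant factor. We give two formulas for it, both in terms of independent random signs. The Aggregating Algorithm then yields one method which is optimal for all radii at once, up to a constant factor and an additive constant. As applications we find the order of the minimax regret in $L_p$, obtain a determinant formula valid for arbitrary signals in a Hilbert space, and remove the logarithmic gap in online isotonic regression.
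\end{abstract}

\section{Introduction}
A learner is shown signals $x_1,\ldots,x_T$ from a Banach space $B$. It then predicts their outcomes one by one, and pays the squared error of each prediction. We want its total loss $L_T$ to be close to the total loss $L_T(f)$ of every linear functional $f\in B^*$, that is, we look for bounds
\begin{equation}\label{eq:general}
L_T\le L_T(f)+v(\|f\|)
\end{equation}
which hold for all outcomes in $[-Y,Y]$. The function $v$ is the regret term.

\citet{ZCK} proved a bound of this form for Banach lattices with non-trivial convexity and concavity. For $L_p$ their regret term grows as $T^{1/2+|1/2-1/p|}$. General methods now give the order $T^{1/\min(p,2)}$ \citep{SST,CBS}, and this exponent is optimal for the worst signals. However, a semi-online learner knows its signals, and they are seldom the worst ones. Within the same space the best regret term may be bounded, logarithmic, or a power of $T$.

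In this paper we find the best regret term for the signals actually given. Let $\eps_1,\ldots,\eps_T$ be independent uniform random signs. We prove that the minimax regret with respect to the ball $\|f\|\le r$ lies between
\begin{equation}\label{eq:intro}
2Y^2\ln\E\exp\left(\frac1{2Y^2}\sup_{\|f\|\le r}\sum_{t=1}^T\bigl(2Y\eps_tf(x_t)-f(x_t)^2\bigr)\right)
\end{equation}
and an absolute constant times this number. Nothing is assumed about $B$, the signals, $r$, or $T$. The statement stays true if an adversary decides during the game in which order the signals are processed. We also give a second formula, which involves no exponential moments and is easier to evaluate.

Characterizations valid for each individual benchmark class were known for the absolute loss \citep{CBL} and for the Gaussian logarithmic loss \citep{Mourtada}. For the square loss with bounded outcomes, the general upper and lower bounds that we know of \citep{RS,JPR} match only for the worst signals, under growth conditions on the entropy, and up to logarithmic factors.

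Section~\ref{sec:penal} sets up the game and introduces the two formulas. Section~\ref{sec:main} contains the algorithm and the main theorems. Section~\ref{sec:appl} applies them to lattices, Hilbert spaces, and function spaces. Section~\ref{sec:disc} compares the results with earlier work and lists open questions. The longer proofs are collected in the Appendix.

\section{Competing with penalized predictors}\label{sec:penal}
Let $\mathbf X$ be a set of signals and $\F$ be a linear space of real functions on $\mathbf X$, called predictors. The main example is $\mathbf X=B$, $\F=B^*$. Fix $Y>0$. The game follows Protocol~\ref{prot}.

\begin{protocol}[H]
\caption{Semi-online regression}\label{prot}
\begin{algorithmic}
\STATE Reality shows $T$ and $x_1,\ldots,x_T\in\mathbf X$ to Learner.
\FOR{$t=1,\ldots,T$}
\STATE Reality names an index $i=i_t\in\{1,\ldots,T\}$ not named before.
\STATE Learner predicts $\gamma_i\in\R$.
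\STATE Reality reveals $y_i\in[-Y,Y]$.
\ENDFOR
\end{algorithmic}
\end{protocol}

The losses are $L_T=\sum_t(y_t-\gamma_t)^2$ and $L_T(f)=\sum_t(y_t-f(x_t))^2$. We say that the order is \emph{fixed} if Reality must choose $i_t=t$, and \emph{free} otherwise. Our starting point is the following result for the fixed order.

\begin{theorem*}[\citealp{ZCK}]
Let $1<p\le2\le q<\infty$, and let $B$ be a Banach lattice with finite $p$-convexity and $q$-concavity constants $M^{(p)}$ and $M_{(q)}$. If all $\|x_t\|\le X$, Learner can ensure that every $f\in B^*$ satisfies
\begin{equation}\label{eq:ZCK}
L_T\le L_T(f)+(Y^2X^2+\|f\|^2)M^{(p)}M_{(q)}T^{\max(1/p,\,1-1/q)}.
\end{equation}
\end{theorem*}

The next definition lets us treat bounds like \eqref{eq:ZCK} and bounds over balls together.

\begin{definition}
A \emph{penalty} is a convex function $\Phi:\F\to[0,\infty]$ such that $\Phi(0)=0$ and
\begin{equation}\label{eq:hom}
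\Phi(\alpha f)\le\alpha^2\Phi(f)\qquad\text{for }0<|\alpha|\le1.
\end{equation}
The \emph{minimax regret} $V$ is the infimum of the numbers $c$ for which Learner has a strategy in the fixed order game ensuring $L_T\le L_T(f)+\Phi(f)+c$ for all $f\in\F$. The same quantity for the free order is denoted by $V^*$.
\end{definition}

Every penalty is even. Examples are $a\|f\|^2$ with $a\ge0$, and the \emph{indicator} of a non-empty convex symmetric set, which is $0$ on the set and $\infty$ outside it. For the indicator of the ball $\|f\|\le r$ we write $V(r)$ and $V^*(r)$.

For $y\in\R^T$ and $f\in\F$ put
\begin{align*}
G(y)&=\sup_{f\in\F}\Bigl\{\sum_{t=1}^T\bigl(2y_tf(x_t)-f(x_t)^2\bigr)-\Phi(f)\Bigr\},\\
\Psi(f)&=\Phi(f)+\sum_{t=1}^T\bigl(|f(x_t)|-Y\bigr)_+^2 .
\end{align*}
The function $G$ is convex and $0\le G(y)\le\sum_ty_t^2$. The function $\Psi$ is again a penalty; it also charges a predictor for leaving the range of the outcomes. Our two formulas are
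\begin{equation}\label{eq:WR}
W=2Y^2\ln\E\exp\frac{G(Y\eps)}{2Y^2}
\qquad\text{and}\qquad
R=\int_0^1\rho(\lambda)\,\frac{d\lambda}{\lambda},
\end{equation}
where
\begin{equation}\label{eq:rho}
\rho(\lambda)=\E\sup_{f\in\F}\Bigl\{\sum_{t=1}^T\bigl(2\lambda Y\eps_tf(x_t)-\lambda^2f(x_t)^2\bigr)-\Psi(f)\Bigr\}.
\end{equation}
For a ball, $W$ is the number \eqref{eq:intro}. The quantity $\rho(\lambda)$ is an offset Rademacher average of the kind introduced by \citet{RS}, taken at the scale $\lambda$.

\begin{lemma}\label{lem:rho}
The function $\rho$ is non-negative and non-decreasing, $\rho(1)\le W$, and $\rho(1)\le2R$.
\end{lemma}
\begin{proof}
Taking $f=0$ gives $\rho\ge0$. After the substitution $f=g/\lambda$ the only term of \eqref{eq:rho} containing $\lambda$ is $-\Psi(g/\lambda)$, which is non-decreasing by \eqref{eq:hom}. Since $\Psi\ge\Phi$, Jensen's inequality gives $\rho(1)\le\E G(Y\eps)\le W$. Finally, the substitution $f=\lambda g$ and \eqref{eq:hom} give $\rho(\lambda)\ge\lambda^2\rho(1)$ for $\lambda\le1$, and so $R\ge\rho(1)/2$.
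\end{proof}

\begin{lemma}\label{lem:dim}
Let $\Phi$ be the indicator of the ball of radius $r$ in $B^*$. Suppose that the signals span a space of dimension at most $n$, and put $\beta=\E\|\sum_t\eps_tx_t\|$. Then
\[
R\le2Y^2n\ln\Bigl(1+\frac{2r\beta}{Yn}\Bigr)\le4Yr\beta .
\]
\end{lemma}
\begin{proof}
Dropping the quadratic terms in \eqref{eq:rho} gives $\rho(\lambda)\le2\lambda Yr\beta$. Dropping $\Psi$ gives $\rho(\lambda)\le Y^2\E\|\Pi\eps\|_2^2\le Y^2n$, where $\Pi$ is the orthogonal projection of $\R^T$ onto the space of vectors $(f(x_t))_t$. It remains to use
\begin{equation}\label{eq:log}
\ln(1+z)\le\int_0^1\min(1,\lambda z)\frac{d\lambda}\lambda\le2\ln(1+z),\qquad z\ge0,
\end{equation}
which follows from $\frac{x}{1+x}\le\min(1,x)\le\frac{2x}{1+x}$.
\end{proof}

\section{Theoretical bounds for the algorithm competing with Banach spaces}\label{sec:main}
Learner uses Algorithm~\ref{alg}. It is the usual backward induction, and it is exactly minimax (see its derivation in the Appendix). The difficulty is to tell what regret it achieves.

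\begin{algorithm}[H]
\caption{Minimax algorithm for a penalty $\Phi$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1.} Put $U_{\{1,\ldots,T\}}=G$.
\STATE \textbf{Step 2.} For smaller sets $S$ of indices, $y_S\in\R^S$, and $i\notin S$ define
\[
U_{S,i}(y_S)=\max_{|\gamma|\le Y}\Bigl\{\tfrac{Y+\gamma}{2Y}U_{S\cup\{i\}}(y_S,Y)+\tfrac{Y-\gamma}{2Y}U_{S\cup\{i\}}(y_S,-Y)-\gamma^2\Bigr\}
\]
and $U_S=\max_iU_{S,i}$, where $i$ runs over the indices Reality may name next.
\STATE \textbf{Step 3.} When the outcomes $y_S$ are known and $i$ is named, predict the number $\gamma$ that attains the maximum in $U_{S,i}(y_S)$.
\end{algorithmic}
\end{algorithm}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every linear space of predictors $\F$, every penalty $\Phi$, every $Y>0$, and all signals $x_1,\ldots,x_T$,
\begin{equation}\label{eq:main}
\frac{R}{820}\le W\le V\le V^*\le1310\,R .
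\end{equation}
In particular, in either order Algorithm~\ref{alg} ensures
\[
L_T\le L_T(f)+\Phi(f)+1310\,R\qquad\text{for all }f\in\F,
\]
and for the same signals no algorithm can replace the last term by a number smaller than $R/820$.
\end{theorem}

The proof can be found in the Appendix. To get the upper bound we show Learner a noisy copy of the best predictor, and estimate the information in this hint one scale at a time. To get the lower bound we add up independent maximizers of \eqref{eq:rho} taken at all scales, with weights so small that the sum, after truncation, can serve as the mean of bounded outcomes.

One consequence of \eqref{eq:main} is that knowing the order of the signals helps by at most a constant factor. Note also that the constants come from the analysis and not from the algorithm. Being minimax, Algorithm~\ref{alg} with a suitable penalty $a\|f\|^2$ satisfies \eqref{eq:ZCK} too.

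Next we remove the need to choose a radius and obtain a bound of the form \eqref{eq:general}.

\begin{theorem}\label{thm:adapt}
Let $\F$ be a normed space of predictors. Let $v(r)$ stand for $V(r)$ if the order is fixed and for $V^*(r)$ if it is free. There is an algorithm such that for all $f\in\F$
\begin{align*}
L_T&\le L_T(f)+v(\|f\|)+Y^2+4Y^2\ln\Bigl(2+\frac{v(\|f\|)}{Y^2}\Bigr)\\
&\le L_T(f)+3v(\|f\|)+4Y^2 .
\end{align*}
\end{theorem}
\begin{proof}
The function $v$ is non-decreasing and $v(0)=0$. Predicting zero shows that $v\le TY^2$. For $k=1,\ldots,T+1$ let $K_k$ be the union of the balls with $v(r)\le kY^2$. The function $G$ of the indicator of $K_k$ is the increasing limit of the functions $G$ of these balls. The minimax regret is $U_\emptyset$, which depends continuously on the finitely many values of $G$ on $\{-Y,Y\}^T$. So Algorithm~\ref{alg} has regret at most $kY^2$ with respect to $K_k$.

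We treat these $T+1$ algorithms as experts with weights $\pi_k=1/(k(k+1))$. If the weights sum to at most one and all predictions and outcomes lie in $[-Y,Y]$, the Aggregating Algorithm loses at most $2Y^2\ln(1/\pi_k)$ more than the $k$th expert \citep{Vovk}. Take $k=\lfloor v(\|f\|)/Y^2\rfloor+1$. The second inequality follows from $\ln(2+z)\le\ln2+z/2$.
\end{proof}

Any non-decreasing regret term in \eqref{eq:general} is at least $V(r)$ at each $r$. Thus Theorems~\ref{thm:main} and~\ref{thm:adapt} identify the best such term, up to an absolute factor and the summand $4Y^2$.

\section{Applications}\label{sec:appl}
In this section we evaluate $R$ for several classes. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to absolute factors. A subscript shows a parameter on which the constants may depend. The proofs of Corollaries~\ref{cor:lattice}--\ref{cor:entropy} are in the Appendix.

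\subsection{Competing with Banach lattices}
\begin{corollary}\label{cor:lattice}
\begin{enumerate}[(i)]
\item Under the assumptions of \eqref{eq:ZCK}, in either order the algorithm of Theorem~\ref{thm:adapt} satisfies, for all $f\in B^*$,
\[
L_T\le L_T(f)+C\sqrt q\,M^{(p)}M_{(q)}XY\|f\|\,T^{1/p}+4Y^2 .
\]
\item Let $B=L_p[0,1]$, $1<p<\infty$, $\bar p=\min(p,2)$, and $1\le n\le T$. Take suprema over all signals of norm at most $X$ whose span has dimension at most $n$. Then
\[
\sup V(r)\asymp\sup V^*(r)\asymp_p
Y^2n\ln\Bigl(1+\sqrt{\tfrac Tn}\,\min\bigl\{1,\tfrac{rX}Yn^{1/\bar p-1}\bigr\}\Bigr).
\]
\end{enumerate}
\end{corollary}

For $n=T$ the order in (ii) is $\min\{Y^2T,\,rXYT^{1/\bar p}\}$. So the exponent in \eqref{eq:ZCK} is right for $L_p$ with $p\le2$ and too large for $p>2$. These exponents are not new: they also follow from \citet{SST} or \citet{CBS}. Part (ii) describes the whole passage from them to the logarithmic regret of small dimensions.

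\subsection{Competing with Hilbert spaces}
Theorem~\ref{thm:main} gives new information even in the Euclidean case. Let $B$ be a Hilbert space and $\Phi(f)=a\|f\|^2$ with $a\ge0$. Identify the span of the signals with $\R^n$, and let $A$ be the $T\times n$ matrix with rows $x_t'$. Define
\[
\Delta=\max\bigl\{\ln\det(I+A\Sigma A'):\ \Sigma\succeq0,\ a\Sigma\preceq I,\ x_t'\Sigma x_t\le1\text{ for all }t\bigr\}.
\]
This is a convex optimization problem over symmetric $n\times n$ matrices.

\begin{corollary}\label{cor:hilbert}
For all signals and all $a\ge0$ we have $V\asymp V^*\asymp Y^2\Delta$.
\end{corollary}

Without the last group of constraints $Y^2\Delta$ becomes the term $Y^2\ln\det(I+AA'/a)$ in the bound for kernel AAR \citep{GKV}. If $a\ge\max_t\|x_t\|^2$, these constraints are redundant, so that bound is optimal up to a constant for every Gram matrix. For smaller $a$ it need not be, and $\Delta$ is the correct replacement.

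When $a=0$, Learner competes with all linear functions uniformly. Since $\tr A\Sigma A'\le T$, we have
\begin{equation}\label{eq:unif}
\Delta\le n\ln(1+T/n),
\end{equation}
which is the order of the known uniform bound of \citet{GGHS}; see also \citet{BKMTW} and \citet{QRZ}. The corollary says when this can be improved. For example, if $n=1$ and $a=0$, then $\Delta=\ln(1+\sum_tx_t^2/\max_tx_t^2)$.

\begin{remark}
In the last example let $Y=1$. The signals $(1,\ldots,1)$ give $V\asymp\ln(1+T)$, although $\rho(\lambda)\le1$ for all $\lambda$. So no single scale can replace the integral $R$. The signals $(\sqrt T,1,\ldots,1)$ give $V\asymp1$. In both cases the vectors $(f(x_t))_t$ form a line in $\R^T$. So $V$ is not determined by the Euclidean distances between predictors, in contrast with the Gaussian problem of \citet{Mourtada}.
\end{remark}

\subsection{Competing with function spaces}
Now $\F$ consists of all real functions on a set $\mathbf X$. For the upper bound it is enough to cover the benchmark class in the mean square sense at the given signals.

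\begin{corollary}\label{cor:entropy}
Let $\Phi$ be the indicator of a convex symmetric set $K$, and let $0<\alpha<2$, $\kappa>0$. Suppose that for every $\delta>0$ the set $K$ is covered by at most $\exp((\kappa/\delta)^\alpha)$ balls of radius $\delta$ in the seminorm $(\frac1T\sum_tf(x_t)^2)^{1/2}$. Then
\[
V^*\le C_\alpha Y^2\bigl(T\kappa^2/Y^2\bigr)^{\alpha/(2+\alpha)} .
\]
\end{corollary}

The same order was known under the stronger assumption that the covers are uniform \citep{GG}. The difference matters for monotone functions. Online isotonic regression is the free order game in which the signals are distinct real numbers, outcomes and predictions lie in $[0,1]$, and the benchmark is the class $\mathcal M$ of non-decreasing functions $\R\to[0,1]$. \citet{KKM} showed that its minimax regret is $\Omega(T^{1/3})$ and $O(T^{1/3}\ln^{2/3}T)$, and observed that the general bounds of \citet{RS} and \citet{GG} give the same extra factor.

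\begin{corollary}\label{cor:isotonic}
The minimax regret of online isotonic regression is $\Theta(T^{1/3})$.
\end{corollary}
\begin{proof}
For every probability measure $Q$, the class $\mathcal M$ is covered by at most $\exp(C/\delta)$ balls of radius $\delta$ in $L_2(Q)$ \citep[Theorem 2.7.5]{VW}. So the convex symmetric set $K=\mathcal M-\mathcal M$, which contains $\mathcal M$, satisfies the assumption of Corollary~\ref{cor:entropy} with $\alpha=1$ and an absolute constant $\kappa$. Apply it with $Y=1$ and truncate the predictions to $[0,1]$, which does not increase the loss. The lower bound is the one just quoted.
\end{proof}

\section{Discussion}\label{sec:disc}
The closest earlier result is due to \citet{Mourtada}. He considers the logarithmic loss, unbounded outcomes, and Gaussian distributions with means in a given set. There the minimax regret is exactly the logarithm of the Wills functional, and he characterizes it up to constants through covering numbers and local Gaussian widths. Our $W$ is the same expression with signs in place of Gaussian variables. In our game only the inequality $W\le V$ is immediate. The divergence of a sign with mean $\mu$ from a uniform sign exceeds $\mu^2/2$ by a term of order $\mu^4$, and these errors may add up to a multiple of $T$. Theorem~\ref{thm:main} shows that they change the answer by a constant factor only.

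For the absolute loss and binary outcomes the minimax regret is a Rademacher average \citep{CBL}. This average also bounds the regret for convex Lipschitz losses \citep{CBS,RXZ}, but it ignores the curvature of the square loss. \citet{RS} take the curvature into account through offset averages centred at the worst predictable process. They and \citet{GG} treat coarse scales by aggregation and fine scales by linearization, and our upper bound follows the same division. \citet{JPR} give semi-online lower bounds for general classes; these concern the worst signals, lose logarithmic factors, and let the outcomes have a wider range than the predictors. \citet{BKMTW} solve the game exactly for linear functions on $\R^n$ under a condition on the signals.

Our proof uses the identity of \citet{GSV}. Estimation in noise has recently been used to study suprema of Gaussian and Bernoulli processes by \citet{PZ}, \citet{Zadik}, and \citet{LZ}. Lemma~\ref{lem:info} below plays the role of Talagrand's Sudakov minoration for Bernoulli processes \citep[Chapter 4]{LT}.

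Several questions remain. Algorithm~\ref{alg} takes exponential time, and we do not know whether the regret $CR$ can be achieved in polynomial time given an oracle for the norm. We made no attempt to optimize the constants in \eqref{eq:main}, and they are large. Finally, our proof uses both the convexity of the penalty and the knowledge of the set of signals. It does not characterize the regret for non-convex classes or for the fully online game.

\section*{Appendix}
Divide outcomes and predictions by $Y$ and replace $\Phi(f)$ by $\Phi(Yf)/Y^2$. This divides $V,V^*,W,\rho,R$ by $Y^2$, so from now on $Y=1$. We write $|\cdot|$ for the Euclidean norm.

\subsection*{Derivation of Algorithm~\ref{alg}}
By a \emph{random play} we mean a random vector $y\in\{-1,1\}^T$ together with an order in which each $i_t$ is a function of $y_{i_1},\ldots,y_{i_{t-1}}$. Its vector of conditional means $\mu$ is given by
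\[
\mu_{i_t}=\E[y_{i_t}\mid y_{i_1},\ldots,y_{i_{t-1}}].
\]
The following lemma is a form of the minimax duality of \citet{AABR}.

\begin{lemma}\label{lem:dual}
$V^*$ is the maximum of $\E[G(y)-|\mu|^2]$ over all random plays, and $V$ is the maximum over those with $i_t=t$. In both cases the minimax regret equals $U_\emptyset$ and Algorithm~\ref{alg} attains it.
\end{lemma}
\begin{proof}
The regret is
\[
L_T-\inf_f\{L_T(f)+\Phi(f)\}=\sum_t(\gamma_t^2-2\gamma_ty_t)+G(y).
\]
Against a random play, the conditional expectation of $\gamma_i^2-2\gamma_iy_i$ is at least $-\mu_i^2$. So every strategy has expected regret at least $\E[G(y)-|\mu|^2]$. Suppose that Reality names the index attaining $U_S$ and draws a sign whose mean is the maximizer in $U_{S,i}$. Backward induction shows that then $\E[G(y)-|\mu|^2]=U_\emptyset$.

It remains to show that the regret of Algorithm~\ref{alg} is at most $U_\emptyset$. All $U_S$ are convex, because $G$ is convex and suprema preserve convexity. Write $U_{S\cup\{i\}}(y_S,\pm1)=c\pm d$. The prediction $\gamma$ maximizes $c+d\gamma-\gamma^2$ on $[-1,1]$, so $(d-2\gamma)(z-\gamma)\le0$ for all $z\in[-1,1]$. Therefore
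\begin{align*}
\gamma^2-2\gamma z+U_{S\cup\{i\}}(y_S,z)&\le\gamma^2-2\gamma z+c+dz\\
&=U_{S,i}(y_S)+(d-2\gamma)(z-\gamma)\le U_S(y_S).
\end{align*}
Summing over the steps completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
A predictor matters only through its penalty and the vector $u=(f(x_t))_t\in\R^T$. Replace $\Phi$ by the lower semicontinuous envelope of the function
\[
u\mapsto\inf\{\Phi(f):f(x_t)=u_t\text{ for all }t\}.
\]
This is a penalty on $\R^T$. The supremum of a continuous function of $u$ minus $\Phi$ is not changed by this replacement, so neither are $G$ and $\rho$. These suprema are now attained. Let $\bar u$ denote $u$ with every coordinate truncated to $[-1,1]$. Then
\[
\Psi(u)=\Phi(u)+|u-\bar u|^2 .
\]

We call a random vector \emph{simple} if it takes finitely many values. If $u$ is simple and $O$ is any random vector, then convexity, evenness, and Jensen's inequality give
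\begin{equation}\label{eq:half}
\E\Psi(w)\le\E\Psi(u)\qquad\text{for }w=\tfrac12(u-\E[u\mid O]).
\end{equation}

We write $I(\cdot\,;\cdot)$ for mutual information and $\KL(y)$ for the Kullback--Leibler divergence of the law of $y\in\{-1,1\}^T$ from the uniform law. The divergence between two signs with means $a$ and $b$ is $\kl(a,b)=h(a)-h(b)-h'(b)(a-b)$, where $h(0)=h'(0)=0$ and $h''(x)=1/(1-x^2)$. Hence
\begin{gather}
\kl(a,b)\ge\tfrac12(a-b)^2\quad\text{for }|a|,|b|\le1,\label{eq:pinsker}\\
\kl(a,b)\le\tfrac23(a-b)^2\quad\text{and}\quad\kl(a,0)\le\tfrac12a^2+\tfrac19a^4\quad\text{for }|a|,|b|\le\tfrac12.\label{eq:klup}
\end{gather}
The Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
W=\max_y\{\E G(y)-2\KL(y)\},
\end{equation}
where $y$ runs over all random vectors of signs. Below $Z$ and $Z'$ are standard Gaussian vectors in $\R^T$, independent of everything introduced before them.

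\begin{theorem*}[\citealp{GSV}]
For a simple random vector $v$ and $s\ge0$ put
\[
I_v(s)=I(v;\sqrt s\,v+Z),\qquad M_v(s)=\E\bigl|v-\E[v\mid\sqrt s\,v+Z]\bigr|^2 .
\]
Then $M_v$ is non-increasing and $I_v(s)=\frac12\int_0^sM_v(\sigma)\,d\sigma$.
\end{theorem*}
In particular,
\begin{equation}\label{eq:IM}
sM_v(s)\le2I_v(s)\le s\,\E|v|^2 .
\end{equation}

We need three lemmas. The first describes what happens when a hint $O$ is revealed before the game.

\begin{lemma}\label{lem:hint}
Let a random play and a random vector $O$ be defined on one probability space. Put $\nu_{i_t}=\E[y_{i_t}\mid O,y_{i_1},\ldots,y_{i_{t-1}}]$ and $\xi=y-\nu$. Then:
\begin{enumerate}[(i)]
\item $\E|\nu|^2-\E|\mu|^2\le2I(y;O)$;
\item $\E\ip\xi q=0$ for every bounded vector function $q$ of $O$;
\item for every bounded random vector $w$ on this space and all $\lambda,\theta\in(0,1]$,
\[
\lambda\theta\,\E\ip\xi w\le\rho(\lambda)+\theta^2\,\E\bigl[\lambda^2|w|^2+\Psi(w)\bigr].
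\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The vector $y$ and the sequence $y_{i_1},\ldots,y_{i_T}$ determine each other. By the chain rule and \eqref{eq:pinsker},
\[
I(y;O)=\sum_t\E\kl(\nu_{i_t},\mu_{i_t})\ge\tfrac12\E|\nu-\mu|^2 .
\]
Since $\mu_{i_t}$ is a conditional expectation of $\nu_{i_t}$, we have $\E|\nu-\mu|^2=\E|\nu|^2-\E|\mu|^2$.

(ii) Given $O$ and the first $t-1$ outcomes, $q_{i_t}$ is constant and $\xi_{i_t}$ has mean zero.

(iii) The function $H(z)=\sup_u\{\lambda\ip zu-\lambda^2|u|^2-\Psi(u)\}$ is finite and convex. Let $H_t$ be the average over fresh signs $\eps$ of $H(z)$, where $z_i=\xi_i$ for $i\in\{i_1,\ldots,i_t\}$ and $z_i=2\eps_i$ for other $i$. Condition on $O$ and the first $t-1$ outcomes. Then $H_t$ is a convex function of $\xi_{i_t}$, and the mean of its values at $2$ and $-2$ is $H_{t-1}$. As $\xi_{i_t}$ is centred and lies in $[-2,2]$, we get $\E H_t\le\E H_{t-1}$. Hence $\E H(\xi)\le\E H(2\eps)=\rho(\lambda)$. Now take $u=\theta w$ in $H(\xi)$ and use \eqref{eq:hom}.
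\end{proof}

The second lemma compares observation through signs with observation in Gaussian noise.

\begin{lemma}\label{lem:binary}
Let $v\in\R^T$ and $m\in[-\frac12,\frac12]^T$ be simple random vectors, and let $O$ be a random vector. Given $(v,m,O)$, let $y_1,\ldots,y_T$ be independent signs with means $m_1,\ldots,m_T$. Put $\nu_t=\E[y_t\mid O,y_1,\ldots,y_{t-1}]$ and $J=I(m;y\mid O)$. Then
\[
\tfrac12\E|m-\nu|^2\le J\le\tfrac23\E|m-\nu|^2,
\qquad
I(v;v+Z'\mid O)\le J+\tfrac12\E|v-\nu|^2 .
\]
\end{lemma}
\begin{proof}
We have $\nu_t=\E[m_t\mid O,y_1,\ldots,y_{t-1}]\in[-\frac12,\frac12]$, and the chain rule gives $J=\sum_t\E\kl(m_t,\nu_t)$. So the first claim follows from \eqref{eq:pinsker} and \eqref{eq:klup}. Next,
\[
I(v;v+Z'\mid O)\le I(v;y\mid O)+I(v;v+Z'\mid O,y).
\]
The first term is at most $J$ by the data processing inequality. Since $\nu$ is a function of $(O,y)$, the second term is at most the expected divergence of $N(v,I)$ from $N(\nu,I)$, which is $\frac12\E|v-\nu|^2$.
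\end{proof}

The third lemma says that a noisy copy of a predictor with a small penalty carries little information.

\begin{lemma}\label{lem:info}
If $u$ is simple and $P=\E\Psi(u)<\infty$, then $I_{\bar u}(1/8)\le350R+P/7$.
\end{lemma}
\begin{proof}
Write $M=M_{\bar u}$ and $I_0=I_{\bar u}(1/8)$. For $s>0$ put $O_s=\sqrt s\,\bar u+Z$ and $w_s=\frac12(u-\E[u\mid O_s])$. Conditional expectation minimizes the mean square error, and $\E|u-\bar u|^2\le P$. Together with \eqref{eq:half} this gives
\begin{equation}\label{eq:ws}
\E|w_s|^2\le\tfrac14\E\bigl|u-\E[\bar u\mid O_s]\bigr|^2\le\tfrac12(M(s)+P),\qquad\E\Psi(w_s)\le P.
\end{equation}

Fix $s\le1/16$ and put $m=\sqrt s\,\bar u$. Given $(u,O_s)$, draw independent signs $y_t$ with means $m_t$, and apply Lemma~\ref{lem:binary} with $v=m$ and $O=O_s$. The sum of the two observations $O_s$ and $m+Z'$ is a sufficient statistic for $\bar u$, and it is equivalent to $O_{2s}$. Therefore
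\begin{equation}\label{eq:incr}
\tfrac s2M(2s)\le I_{\bar u}(2s)-I_{\bar u}(s)=I(m;m+Z'\mid O_s)\le\tfrac76\E|m-\nu|^2 .
\end{equation}

Let $\xi=y-\nu$ and condition on $O_s,y_1,\ldots,y_{t-1}$. The conditional expectation of $\xi_tu_t$ equals that of $(m_t-\nu_t)u_t$, so it is the conditional covariance of $m_t$ and $u_t$. We have $\sqrt s\,u_t=m_t+\sqrt s(u_t-\bar u_t)$. Both $m_t$ and $u_t-\bar u_t$ are non-decreasing functions of $u_t$, so their conditional covariance is non-negative. Summing over $t$ and using Lemma~\ref{lem:hint}(ii), we get
\begin{equation}\label{eq:cov}
\E|m-\nu|^2\le\sqrt s\,\E\ip\xi u=2\sqrt s\,\E\ip\xi{w_s}.
\end{equation}
Apply Lemma~\ref{lem:hint}(iii) with $\lambda=2s^{1/4}$ and $\theta=s^{1/4}/20$, so that $\lambda\theta=\sqrt s/10$. By \eqref{eq:ws},
\[
\sqrt s\,\E\ip\xi{w_s}\le10\rho(2s^{1/4})+\frac s{20}(M(s)+P)+\frac{\sqrt s}{40}P .
\]
With \eqref{eq:incr} and \eqref{eq:cov} this yields
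\[
\frac s2M(2s)\le\frac73\Bigl[10\rho(2s^{1/4})+\frac s{20}M(s)+\Bigl(\frac s{20}+\frac{\sqrt s}{40}\Bigr)P\Bigr].
\]
Integrate over $(0,1/16]$ with respect to $ds/s$. The left side gives $I_0/2$. On the right, $\rho(2s^{1/4})$ gives $4R$ and $sM(s)$ gives at most $2I_0$. Thus
\[
\frac{I_0}2\le\frac73\Bigl[40R+\frac{I_0}{10}+\frac P{64}\Bigr].
\]
Since $I_0$ is finite, $I_0\le350R+\frac{35}{256}P\le350R+P/7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly $V\le V^*$. We prove the other three inequalities. The claims about algorithms then follow from Lemma~\ref{lem:dual}.

\medskip\noindent\textbf{Step 1: $W\le V$.}
Let $y$ attain the maximum in \eqref{eq:gibbs}, and play it in the fixed order. By the chain rule and \eqref{eq:pinsker}, $2\KL(y)=2\sum_t\E\kl(\mu_t,0)\ge\E|\mu|^2$. So $W\le\E[G(y)-|\mu|^2]\le V$.

\medskip\noindent\textbf{Step 2: $V^*\le1310R$.}
Take a random play with $V^*=\E[G(y)-|\mu|^2]$. Let $u=u(y)$ attain the supremum in $G(y)$. It is simple, and $P=\E\Psi(u)$ is finite. In the notation of the proof of Lemma~\ref{lem:info}, reveal the hint $O=O_{1/8}$ and put $w=w_{1/8}$. Then $I(y;O)=I_0$. Define $\nu$ and $\xi$ as in Lemma~\ref{lem:hint}. Since $\nu\in[-1,1]^T$, we have $|u-\nu|\ge|u-\bar u|$, and so
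\[
G(y)-|\nu|^2=2\ip\xi u-|u-\nu|^2-\Phi(u)\le2\ip\xi u-\Psi(u).
\]
Parts (i) and (ii) of Lemma~\ref{lem:hint} give
\[
V^*\le2I_0+4\E\ip\xi w-P .
\]
By \eqref{eq:ws} and \eqref{eq:IM}, $\E|w|^2\le8I_0+P/2$. Part (iii) with $\lambda=1$ and $\theta=1/32$, together with Lemma~\ref{lem:rho}, gives
\[
4\E\ip\xi w\le128\rho(1)+\tfrac18\bigl(\E|w|^2+P\bigr)\le256R+I_0+\tfrac3{16}P .
\]
Hence, by Lemma~\ref{lem:info},
\[
V^*\le256R+3I_0-\tfrac{13}{16}P\le1306R+\bigl(\tfrac37-\tfrac{13}{16}\bigr)P\le1310R .
\]

\medskip\noindent\textbf{Step 3: One scale.}
It remains to prove $R\le820W$. Fix $\lambda\le1/4$ and let $u=u(\eps)$ attain the supremum in $\rho(\lambda)$. Put $Q=\lambda^2|u|^2+\Psi(u)$. Comparing $u$ with $\alpha u$ for $0<\alpha<1$ and using \eqref{eq:hom}, we find $2\lambda\ip\eps u\ge(1+\alpha)Q$. Letting $\alpha\to1$ shows that the supremum is at least $Q$. So, by Lemma~\ref{lem:rho},
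\begin{equation}\label{eq:size}
\lambda^2\E|u|^2+\E\Psi(u)\le\rho(\lambda)\le W .
\end{equation}

Put $O=\frac\lambda2u+Z$, $q=\E[u\mid O]$, and $w=\frac12(u-q)$. Apply Lemma~\ref{lem:hint} to the fixed order play $y=\eps$, for which $\mu=0$. Part (i) and \eqref{eq:IM} give $\E|\nu|^2\le2I_u(\lambda^2/4)\le\frac{\lambda^2}4\E|u|^2$. Since $\E|q|^2\le\E|u|^2$, part (ii) and the Cauchy--Schwarz inequality give
\[
2\lambda\E\ip\eps q=2\lambda\E\ip\nu q\le\lambda^2\E|u|^2 .
\]
Substitute $u=q+2w$ in the linear term of $\rho(\lambda)$. With \eqref{eq:half} we obtain
\[
\rho(\lambda)\le4\lambda\E\ip\eps w-\E\Psi(w).
\]
On the other hand, using $w$ in the supremum that defines $\rho(4\lambda)$ gives
\[
\rho(4\lambda)\ge8\lambda\E\ip\eps w-16\lambda^2\E|w|^2-\E\Psi(w).
\]
As $\E|w|^2=\frac14M_u(\lambda^2/4)$, it follows that
\begin{equation}\label{eq:rec}
\rho(\lambda)\le\tfrac12\rho(4\lambda)+2\lambda^2M_u(\lambda^2/4).
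\end{equation}

\medskip\noindent\textbf{Step 4: All scales together.}
Fix $N\ge1$ and put $\lambda_j=4^{-j}$. Let $u^1,\ldots,u^N$ be independent, where $u^j$ has the law of the vector $u$ from Step 3 with $\lambda=\lambda_j$. Put $a_j=\lambda_j^2M_{u^j}(\lambda_j^2/4)$. Summing \eqref{eq:rec} and using $\rho(1)\le W$, we get
\begin{equation}\label{eq:sumrho}
\sum_{j=0}^N\rho(\lambda_j)\le2W+4\sum_{j=1}^Na_j .
\end{equation}
Define
\[
v=\sum_{j=1}^N3^{-j}u^j,\qquad m=\sum_{j=1}^N3^{-j}\bar u^j\in[-\tfrac12,\tfrac12]^T .
\]
We estimate $I_v(1)$ from both sides.

Revealing all $u^k$ with $k\ne j$ can only reduce the error of estimating $v$. By independence, $M_v(s)\ge9^{-j}M_{u^j}(9^{-j}s)$. Put $s_j=\frac14(9/16)^j$, so that $9^{-j}s_j=\lambda_j^2/4$. For $s\le s_j$ we get $M_v(s)\ge a_j/(4s_j)$. The intervals $(s_{j+1},s_j]$ are disjoint, lie in $(0,1]$, and have lengths $\frac7{16}s_j$. Therefore
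\begin{equation}\label{eq:Ilow}
I_v(1)=\frac12\int_0^1M_v(s)\,ds\ge\frac7{128}\sum_{j=1}^Na_j .
\end{equation}

The numbers $2\cdot3^{-j}$ sum to at most one. So \eqref{eq:hom} with $\alpha=1/2$, convexity, and \eqref{eq:size} give
\begin{equation}\label{eq:cost}
\E\bigl[|v-m|^2+\Phi(v)\bigr]\le\frac14\sum_{j=1}^N2\cdot3^{-j}\,\E\Psi(u^j)\le\frac W4 .
\end{equation}
Also $\E\sum_t(\bar u^j_t)^4\le\E|u^j|^2\le16^jW$ by \eqref{eq:size}. By Minkowski's inequality,
\begin{equation}\label{eq:fourth}
\E\sum_tm_t^4\le\Bigl(\sum_{j\ge1}3^{-j}2^jW^{1/4}\Bigr)^4=16W .
\end{equation}
Given $(v,m)$, draw independent signs $y_t$ with means $m_t$, and put $J=I(m;y)$. By the definition of $G$ and by \eqref{eq:klup},
\begin{align*}
\E G(y)&\ge\E\bigl[2\ip mv-|v|^2-\Phi(v)\bigr]=\E|m|^2-\E\bigl[|v-m|^2+\Phi(v)\bigr],\\
\KL(y)&=\E\sum_t\kl(m_t,0)-J\le\tfrac12\E|m|^2+\tfrac19\E\sum_tm_t^4-J .
\end{align*}
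When we insert these bounds in \eqref{eq:gibbs}, the terms $\E|m|^2$ cancel. By \eqref{eq:cost} and \eqref{eq:fourth},
\[
2J\le W+\tfrac14W+\tfrac{32}9W\le5W .
\]
Lemma~\ref{lem:binary} with a constant $O$ now gives
\begin{equation}\label{eq:Iup}
I_v(1)\le J+\E|m-\nu|^2+\E|v-m|^2\le3J+\tfrac14W\le8W .
\end{equation}

By \eqref{eq:sumrho}, \eqref{eq:Ilow}, and \eqref{eq:Iup}, $\sum_{j=0}^N\rho(\lambda_j)\le(2+4096/7)W\le588W$ for every $N$. Since $\rho$ is non-decreasing,
\[
R\le\ln4\sum_{j\ge0}\rho(4^{-j})\le820W .\qedhere
\]
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:lattice}}
\begin{proof}
(i) We use in turn $q$-concavity, Khinchin's inequality, the inequality $p\le2$, and $p$-convexity:
\begin{equation}\label{eq:type}
\begin{split}
\beta&\le M_{(q)}\Bigl\|\Bigl(\E\bigl|\textstyle\sum_t\eps_tx_t\bigr|^q\Bigr)^{1/q}\Bigr\|
\le\sqrt q\,M_{(q)}\Bigl\|\Bigl(\textstyle\sum_t|x_t|^2\Bigr)^{1/2}\Bigr\|\\
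&\le\sqrt q\,M_{(q)}\Bigl\|\Bigl(\textstyle\sum_t|x_t|^p\Bigr)^{1/p}\Bigr\|
\le\sqrt q\,M_{(q)}M^{(p)}XT^{1/p}.
\end{split}
\end{equation}
Here $|\cdot|$ is the lattice modulus. Now apply Lemma~\ref{lem:dim} and Theorems~\ref{thm:main} and~\ref{thm:adapt}.

(ii) We may assume $X=1$. By Theorem~\ref{thm:main}, $V\asymp V^*\asymp R$.

We have $\beta\le\sqrt p\,n^{1/\bar p-1/2}\sqrt T$. For $p\ge2$ this is \eqref{eq:type}, because $L_p$ is $2$-convex and $p$-concave with constants one. For $p\le2$ it holds because a subspace of $L_p$ of dimension at most $n$ is within Banach--Mazur distance $n^{1/p-1/2}$ of a Euclidean space \citep{Lewis}. So Lemma~\ref{lem:dim} gives the upper bound with the second term of the minimum. Further, $V^*(r)$ is at most the minimax regret with respect to all linear functions on the span of the signals. By Corollary~\ref{cor:hilbert}, proved independently below, and \eqref{eq:unif}, this is at most $Cn\ln(1+\sqrt{T/n})$.

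For the lower bound choose unit vectors $z_1,\ldots,z_n$ with disjoint supports if $p\le2$, and Rademacher functions if $p>2$. In both cases
\[
\Bigl\|\sum_ic_iz_i\Bigr\|\ge\Bigl(\sum_i|c_i|^{\bar p}\Bigr)^{1/\bar p}\ge n^{1/\bar p-1}\sum_i|c_i| .
\]
Put $b=\min\{1,rn^{1/\bar p-1}\}$. By the Hahn--Banach theorem, any values $f(z_i)\in[-b,b]$ are taken by some $f$ with $\|f\|\le r$. Use each $z_i$ as a signal $N=\lfloor T/n\rfloor\ge T/(2n)$ times, and let the other signals be zero. Then these $f$ have $\Psi(f)=0$. Let $S_i$ be the sum of the $N$ signs attached to $z_i$. By Khinchin's inequality, $\E|S_i|\ge\sqrt{N/3}$. Put $\zeta=\min(1,\lambda b\sqrt N)$ and take $f(z_i)=\zeta\operatorname{sign}(S_i)/(\lambda\sqrt N)$. This gives
\[
\rho(\lambda)\ge n\bigl(2\zeta/\sqrt3-\zeta^2\bigr)\ge n\zeta/7 .
\]
By \eqref{eq:log}, $R\ge\frac n7\ln(1+b\sqrt N)$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:hilbert}}
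\begin{proof}
Projecting a predictor onto the span of the signals keeps its predictions and does not increase its penalty. So we take $f\in\R^n$, with the vector of predictions $Af$. By Theorem~\ref{thm:main} it is enough to show that $\Delta\le12R+2W$ and $R\le7\Delta$.

\medskip\noindent\textbf{The lower bound.}
Let $\Sigma$ attain $\Delta$, and let $s_i$ be the eigenvalues of $S=A\Sigma A'$. For $z\in\R^T$ the predictor $f=\Sigma A'z$ has $Af=Sz$ and $a|f|^2\le z'Sz$. Taking $z=(I+S)^{-1}\eps$ gives
\[
W\ge\E G(\eps)\ge\sum_i\frac{s_i}{1+s_i}.
\]
Next fix $\lambda\le1$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with $s_i\ge\lambda^{-4}$, and let $k=\tr\Pi$. Then $\Pi\preceq\lambda^4S$, so $\Pi_{tt}\le\lambda^4$. Choose $z$ in the range of $\Pi$ so that $u=Sz$ equals $\Pi\eps/(2\lambda)$. We have
\[
2\lambda\E\ip\eps u=k,\qquad\lambda^2\E|u|^2=k/4,\qquad a\E|f|^2\le\lambda^4\E|u|^2\le k/4 .
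\]
Since $(|x|-1)_+\le x^2/4$ and $\E u_t^4\le3(\E u_t^2)^2$,
\[
\E|u-\bar u|^2\le\frac3{16}\sum_t\Bigl(\frac{\Pi_{tt}}{4\lambda^2}\Bigr)^2\le\frac{3k}{256}.
\]
So $\rho(\lambda)\ge k/3$, and integration gives $R\ge\frac1{12}\sum_i\ln\max(1,s_i)$. Finally, $\ln(1+s)\le\ln\max(1,s)+2s/(1+s)$ for $s\ge0$. Hence $\Delta\le12R+2W$.

\medskip\noindent\textbf{The upper bound.}
The matrix $\Sigma=0$ satisfies the constraints $x_t'\Sigma x_t\le1$ strictly. So there are Lagrange multipliers $d_t\ge0$ such that
\begin{equation}\label{eq:lagr}
\ln\det(I+A\Sigma A')+\sum_td_t(1-x_t'\Sigma x_t)\le\Delta
\end{equation}
whenever $\Sigma\succeq0$ and $a\Sigma\preceq I$. In particular, $\sum_td_t\le\Delta$. Put $e_t=\min(1,d_t)$ and $D=aI+\sum_te_tx_tx_t'$. If $Dg=0$ for some $g\ne0$, then $a=0$, and $\Sigma=cgg'$ violates \eqref{eq:lagr} for large $c$. So $\Sigma_0=D^{-1}$ exists.

The matrix $\Sigma_1=(aI+A'A)^{-1}\preceq\Sigma_0$ satisfies all constraints in the definition of $\Delta$, and the eigenvalues of $A\Sigma_1A'$ lie in $[0,1]$. As $s\le2\ln(1+s)$ on this interval,
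\[
\sum_te_tx_t'\Sigma_0x_t=n-a\tr\Sigma_0\le n-a\tr\Sigma_1=\tr A\Sigma_1A'\le2\Delta .
\]
If $d_t>1$, then $D\succeq x_tx_t'$, and so $x_t'\Sigma_0x_t\le1$. Hence \eqref{eq:lagr} gives
\[
\ln\det(I+A\Sigma_0A')\le\Delta+\sum_{t:\,d_t\le1}e_tx_t'\Sigma_0x_t\le3\Delta .
\]

For $c\in[0,1]$ we have $(|x|-1)_+^2\ge c(x^2/2-1)$. Using this with $c=\lambda e_t$, we get $\Psi(f)\ge\frac\lambda2f'Df-\lambda\Delta$. Let now $s_i$ be the eigenvalues of $A\Sigma_0A'$. Maximizing the resulting quadratic function in \eqref{eq:rho} gives
\[
\rho(\lambda)\le\lambda\Delta+\lambda^2\tr\Bigl[A\bigl(\lambda^2A'A+\tfrac\lambda2D\bigr)^{-1}A'\Bigr]=\lambda\Delta+\sum_i\frac{2\lambda s_i}{1+2\lambda s_i}.
\]
Therefore $R\le\Delta+\sum_i\ln(1+2s_i)\le7\Delta$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:entropy}}
\begin{proof}
View $K$ as a subset of $\R^T$. Fix $\lambda\le1$ and put
\[
\tau^2=(\lambda^2\kappa^2T)^{\alpha/(2+\alpha)},\qquad
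F=\sup\{\ip\eps w:w\in\lambda K,\ |w|\le\tau\}.
\]
We use two classical inequalities \citep[Chapters 4 and 11]{LT}. Dudley's inequality bounds $\E F$ by a constant times the integral, up to the diameter, of the square root of the Euclidean metric entropy. Thus
\[
\E F\le C\int_0^{2\tau}\bigl(\lambda\kappa\sqrt T/\delta\bigr)^{\alpha/2}d\delta\le C_\alpha\tau^2 .
\]
Since $F$ is a seminorm of $\eps$, Kahane's inequality gives $\E F^2\le C(\E F)^2$.

The set $\lambda K$ is convex and contains zero, so $\ip\eps w\le F(1+|w|/\tau)$ for all $w\in\lambda K$. Hence $2\ip\eps w-|w|^2\le2F+F^2/\tau^2$, and so $\rho(\lambda)\le C_\alpha\tau^2$. Integration gives $R\le C_\alpha(\kappa^2T)^{\alpha/(2+\alpha)}$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
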